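# The Optimal Size of Summaries for Subpopulation Weight Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix any family of predicates. We determine, up to an absolute constant factor, the smallest summary of a weighted set that estimates the weight selected by each predicate to within an $\varepsilon$ fraction of the total, with probability $2/3$ per query. The answer is a formula in the Kolmogorov widths of the family. Size counts bits, retained records, exact linear aggregates, and real coefficients that the estimator uses linearly. The lower bound covers summaries that are nonlinear, biased and computed offline. The upper bound is attained by a sample with unbiased, nonnegative adjusted weights, which can be merged across disjoint datasets and has exponential confidence bounds.

In fixed dimension $d$, the optimal size is $\Theta(\varepsilon^{-1}\log^{d-1}(1/\varepsilon))$ for boxes and $\Theta(\varepsilon^{-2d/(d+1)})$ for halfspaces. For sufficiently small relative error, as in all-distances sketches, an offline sample matches, within a constant factor in size, every summary that stays accurate on moderately reweighted subsets of the data. For unrestricted predicates and record length tending to infinity, variance-optimal sampling has the least average variance among all unbiased summaries with as many bits.

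## BACKGROUND

A weighted set $(I,w)$ is a finite set of items, each with a positive weight and some attributes. A subpopulation weight query gives a predicate on the attributes and asks for the weight of the items that satisfy it. An *adjusted-weight summary* (AW-summary) answers such queries from a sample. It assigns random weights $a(i)\ge0$ with $E[a(i)]=w(i)$, stores the items with $a(i)>0$, and adds the adjusted weights of the stored items that satisfy the predicate.

Cohen and Kaplan [1] derived AW-summaries from bottom-$k$ sketches. Their subset conditioning estimator absorbs one piece of side information, the total weight, into the adjusted weights. These become negatively correlated, and large subpopulations are estimated better. They also observed that the sum of per-item variances does not settle which estimator is best. This suggests two questions. Can adjusted weights absorb *any* information that another data structure might store? And how small can a summary of any kind be, given the queries it must answer?

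Priority sampling [2,3] and VarOpt [4,5] have optimality theorems. These compare samplers with samplers and average over all subpopulations. Restricted families of predicates allow much smaller summaries. Examples are balanced sampling [6], structure-aware sampling [7], quantile sketches [8] and mergeable $\varepsilon$-approximations [9].

The closest general upper bound is due to Karnin and Liberty [10]. They turn discrepancy bounds for a class of functions into mergeable coresets, and note that discrepancy is tight for unweighted coresets. This leaves open whether a different kind of summary does better.

Lower bounds for arbitrary data structures are known for particular families. Wei and Yi [11] use discrepancy to determine the bits needed to answer all planar rectangle queries at once. Liberty, Mitzenmacher, Thaler and Ullman [12] show that sampling is essentially optimal for itemset frequencies. We know of no earlier characterization that holds for every family.

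## SUMMARY

Attributes come from an arbitrary universe, and different items may have equal attributes. Let $F$ be a family of functions from this universe to $[-1,1]$. Predicates are the case of values in $\{0,1\}$. Write $w(f)=\sum_i w(i)f(i)$ and $W=\sum_i w(i)$.

**Definition (summary).** A *summary of size $s$* has free shared randomness $\rho$ and stores:

1. an unordered set $S\subseteq I$ of at most $s$ items, with their attributes;
2. a string $\beta$ of $s$ bits;
3. exact aggregates $y=(w(\varphi_1),\dots,w(\varphi_s))$, where the real functions $\varphi_j$ on items are determined by $\rho,S,\beta$;
4. a vector $z\in\mathbb R^s$.

Here $S,\beta,z$ may be any measurable functions of $\rho$ and the data. The answer to $f$ is
$$\Phi_f(\rho,S,\beta,y)+\langle z,\Psi_f(\rho,S,\beta,y)\rangle$$
for any measurable $\Phi_f,\Psi_f$. The summary is *$\varepsilon$-accurate* if, for every weighted set and every $f\in F$, its answer is within $\varepsilon W$ of $w(f)$ with probability at least $2/3$.

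The definition includes every $s$-bit data structure, every linear sketch with $s$ rows and any decoder, and every AW-summary with at most $s$ items. A bottom-$k$ sketch together with the total weight has size $k+2$, whatever estimator is applied to it.

**Definition (width).** Let $\|h\|_w^2=\sum_i w(i)h(i)^2/W$, and put
$$\omega(r)=\sup_{(I,w)}\ \min_{\substack{V\subseteq\mathbb R^I\\ \dim V\le r}}\ \sup_{f\in F}\ \min_{h\in V}\|f-h\|_w,\qquad R(\varepsilon)=\min\{r\ge1:\ \omega(r)\le\varepsilon\sqrt r\}.$$

The *width* $\omega(r)$ measures what remains of a query when the best $r$ aggregates are known. It is nonincreasing and at most $1$.

**Theorem 1.** There is an absolute constant $c>0$ such that, for every $F$ and every $\varepsilon>0$:

(a) every $\varepsilon$-accurate summary of size $s\ge1$ has $s\ge cR(\varepsilon)$;

(b) there is an $\varepsilon$-accurate mergeable AW-summary with at most $10R(\varepsilon)+7$ items.

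*Mergeable* means that the summary of a disjoint union is computed from the summaries of its two parts, and the guarantees hold for every fixed tree of merges. A stream is one such tree. So any $\varepsilon$-accurate summary of size $s$ can be replaced by an unbiased, mergeable, $\varepsilon$-accurate sample of $O(s)$ items.

The sampler has further guarantees. For an integer $k\ge1$, define
$$\tau_k=\max\Big\{t\ge0:\sum_i\min(w(i),t)\ge kt\Big\},\qquad \Sigma V_k=\sum_i w(i)\,(\tau_k-w(i))_+ .$$
The terms of $\Sigma V_k$ are the per-item variances of VarOpt. Their sum is the least possible for an unbiased sample of $k$ items [2,5]. Note that $\tau_k\le W/k$ and $\Sigma V_k\le k\tau_k^2\le W^2/k$.

**Theorem 2.** For all integers $k,r\ge1$ there is a mergeable AW-summary with at most $k+4r+7$ items such that:

(i) $\sum_i a(i)=W$ and $\operatorname{var}[a(i)]\le w(i)(\tau_k-w(i))_+$;

(ii) every function $h$, in $F$ or not, has $\operatorname{var}[a(h)]\le2\sum_i h(i)^2\operatorname{var}[a(i)]$;

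(iii) every $f\in F$ has $\operatorname{var}[a(f)]\le2\,\omega(r)^2\,\Sigma V_k$;

(iv) for $f\in F$ and $0<t\le8$,
$$\Pr\big[\,|a(f)-w(f)|>t\,\omega(r)W\,\big]\le2e^{-kt^2/16}.$$

In particular, $r=R(\varepsilon)$ and $k\ge16r\ln(2/\delta)$ make $a(f)\pm\varepsilon W$ a confidence interval of level $1-\delta$.

**Corollary 3.** For fixed $d\ge1$ and $\varepsilon\le1/2$, the optimal size of an $\varepsilon$-accurate summary is as follows.

| Predicates | Optimal size |
|---|---|
| Any family of infinite VC dimension | $\Theta(\varepsilon^{-2})$ |
| Any family of VC dimension $d$ | $O(\varepsilon^{-2d/(d+1)})$ |
| Halfspaces in $\mathbb R^d$ | $\Theta(\varepsilon^{-2d/(d+1)})$ |
| Axis-parallel boxes in $\mathbb R^d$ | $\Theta(\varepsilon^{-1}\log^{d-1}(1/\varepsilon))$ |

Thus the rate $\varepsilon^{-2}$ of bottom-$k$ sketches is optimal for a family of predicates exactly when its VC dimension is infinite.

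An all-distances sketch measures error against the weight of a neighborhood. To cover this, let a query be a pair $(f,g)$ with $|f|\le g$, and allow error $\varepsilon w(g)$. For an all-distances sketch, $g$ indicates a neighborhood and $f$ a subpopulation of it. The case $f=g$ is relative error.

**Theorem 4.** There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $(I,w)$ have $n$ items. Consider a family of pairs $(f,g)$ of functions on $I$, with $|f|\le g$, that contains $(g,g)$ whenever it contains $(f,g)$. Let $\varepsilon\le\varepsilon_0$.

Suppose a summary of size $s\ge1$ estimates $v(f)$ within $\varepsilon v(g)$, with probability at least $2/3$ per pair, on every $(J,v)$ with $J\subseteq I$ and $w\le v\le2nw$ on $J$. Then for every $k\ge Cs$, the set $(I,w)$ has an offline AW-summary with at most $k$ items, exact total weight, and
$$\operatorname{var}[a(f)]\le C\,\frac sk\,\varepsilon^2w(g)^2\quad\text{for every pair }(f,g).$$

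These results count a record as one unit. For unrestricted predicates we can count bits and obtain the exact constant.

**Theorem 5.** Fix $k$ and weights $w(1),\dots,w(n)$. For each $b$, consider a summary of at most $kb+o(b)$ bits, with shared randomness, that is unbiased for every assignment of attributes in $\{0,1\}^b$ and every predicate. Let $\bar V_b$ be its variance, averaged over independent uniform attributes and a uniformly random predicate. Then $\liminf_{b\to\infty}\bar V_b\ge\Sigma V_k/4$. VarOpt with $k$ items attains this limit.

**Sources of the techniques.** On a single dataset, the error $\omega(r)/\sqrt k$ is the classical gain from control variates. Gaussian measures were used for Monte Carlo lower bounds by Heinrich [13]. The column deletion in Lemma 6 is due to de Hoog and Mattheij [14]. Our Markov chain combines the cube method [6], the threshold recurrence of VarOpt [5], and Bansal's sub-isotropic rounding [15]. Section 5 uses sensitivities [16] and repeated partial colorings as in [17,18], where steps orthogonal to the current point also appear.

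## DETAILED DESCRIPTION

Unmarked norms and distances are Euclidean.

### 1. A lower bound for all summaries

A large width yields $r$ queries that are far from linearly dependent, and they remain so on only $2r$ items. On so few items, the choice of $S$ carries only $2r$ bits. A volume estimate then handles the other parts of the summary.

**Lemma 6.** There is an absolute constant $C_0$ with the following property. Let $r=16s$ and $n\ge2r$, and let $Q\subset\mathbb R^n$ be bounded. Suppose that for every set $J$ of $2r$ coordinates there is a summary of size $s$ that, for all weights $X\in[1,2]^J$ and each $u\in Q$, estimates $\sum_{i\in J}u_iX_i$ within $\eta$ with probability at least $2/3$. Then some subspace of dimension at most $r$ is within distance $C_0\eta\sqrt{n/r}$ of every $u\in Q$.

*Proof.* We may assume that $Q$ spans more than $r$ dimensions.

*Choosing the queries.* Take $u_1,\dots,u_r\in Q$ whose parallelepiped has at least half the supremum volume, and let $V$ be their span. Suppose that $u\in Q$ is at distance $D>0$ from $V$. Replacing $u_j$ by $u$ at most doubles the volume. Hence $u_j$ is at distance at least $D/2$ from the span of the other $r-1$ vectors.

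Let $G$ be the Gram matrix of the $u_j$. The diagonal entries of $G^{-1}$ are the inverse squares of these distances, so $\operatorname{tr}G^{-1}\le4r/D^2$.

*Choosing the items.* Delete columns one at a time from the matrix with rows $u_j$. Suppose that $n'>r$ columns remain, and let $G$ be the current Gram matrix of the rows. Deleting a column $e$ with $e^TG^{-1}e<1$ increases $\operatorname{tr}G^{-1}$ by
$$\frac{e^TG^{-2}e}{1-e^TG^{-1}e}.$$
Over all columns, the numerators and denominators are nonnegative and sum to $\operatorname{tr}G^{-1}$ and $n'-r$, respectively. So some deletion multiplies the trace by at most $(n'-r+1)/(n'-r)$.

Stop at a set $J$ of $2r$ columns. The factors multiply to at most $n/r$. The remaining $r\times2r$ matrix $A$ therefore satisfies
$$\operatorname{tr}(AA^T)^{-1}\le r/\Delta^2,\qquad \Delta=\tfrac12D\sqrt{r/n}.$$
At most $r/4$ eigenvalues of $AA^T$ are below $\Delta^2/4$. By interlacing, for every set $T$ of $r/2$ rows,
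$$A_T\text{ has at least }r/4\text{ singular values that are at least }\Delta/2.\tag{1}$$

*Choosing the weights.* Let $X$ be uniform on $[1,2]^J$. The expected number of coordinates of $AX$ estimated with error above $\eta$ is at most $r/3$. By Markov's inequality, with probability at least $1/3$ some set $T$ of $r/2$ coordinates is estimated within $\eta$. Fix a value of $\rho$ for which this holds.

There are at most $2^{2r+s+r}\le16^r$ triples $(S,\beta,T)$. Fix one. The aggregates are now $y=LX$ for a fixed matrix $L$ with $s$ rows. The answers on $T$ have the form $\Phi(y)+\Psi(y)z$, where $\Psi(y)$ has $s$ columns. Let $\Pi_y$ project onto the orthogonal complement of these columns. Whatever $z$ is, success on $T$ implies
$$\big\|\Pi_y\big(A_TX-\Phi(y)\big)\big\|\le\eta\sqrt r.\tag{2}$$

We first bound the probability of (2) when $X$ is instead Gaussian, with mean $\frac32\mathbf 1$ and identity covariance. Condition on $y$, and let $P$ project onto $\ker L$. The vector in (2) is then a constant plus $\Pi_yA_TP\zeta$, with $\zeta$ standard Gaussian.

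The matrix $\Pi_yA_TP$ differs from $A_T$ by a matrix of rank at most $2s=r/8$. By (1), at least $q=r/8$ of its singular values are at least $\Delta/2$. Project onto $q$ corresponding left singular vectors. The resulting Gaussian has density at most $(2\pi)^{-q/2}(2/\Delta)^q$. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. So (2) has probability at most
$$\big(2\sqrt{8e}\,\eta/\Delta\big)^{q}\le(10\eta/\Delta)^{r/8}.$$

The uniform density on $[1,2]^J$ is at most $3^{2r}$ times the Gaussian density. A union bound over the triples gives
$$1/3\le144^r(10\eta/\Delta)^{r/8}.$$
Hence $\Delta=O(\eta)$, that is, $D=O(\eta\sqrt{n/r})$. ∎

*Proof of Theorem 1(a).* Put $r=16s$. Take any $n\ge2r$ items, and let $Q$ be the restriction of $F$ to them. The datasets in Lemma 6 have total weight at most $4r$, so the lemma applies with $\eta=4r\varepsilon$. For equal weights, $\|\cdot\|_w=\|\cdot\|/\sqrt n$. The width of an equally weighted set of at least $2r$ items is thus at most $16C_0\varepsilon\sqrt s$.

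For rational weights, split the items into at least $2r$ copies of equal weight. Then average the functions in the resulting subspace over the copies of each item. This increases neither the dimension nor the distances. Real weights follow by continuity. Therefore
$$\omega(16s)\le16C_0\varepsilon\sqrt s .$$
For $r'=s\max(16,\lceil256C_0^2\rceil)$ we obtain $\omega(r')\le\varepsilon\sqrt{r'}$. Hence $R(\varepsilon)\le r'=O(s)$. ∎

### 2. A Markov chain on adjusted weights

The chain moves weight between items while holding a subspace of aggregates fixed. Its covariance matrix is of the kind used in [15]. We construct it by reweighting leverage scores, in the manner of [19].

**Lemma 7.** If $V\subseteq\mathbb R^m$ has dimension at most $m/4$, there is a positive semidefinite matrix $K$ with
$$KV=0,\qquad K\preceq \mathrm{Id},\qquad K\preceq2\operatorname{diag}K,\qquad \operatorname{tr}K\ge m/2 .$$

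*Proof.* Let the columns of $B$ be a basis of $V$. For $\gamma>0$, maximize
$$\tfrac12\sum_i\ln t_i-\ln\det\big(B^T\operatorname{diag}(t)B+\gamma\,\mathrm{Id}\big)$$
over $t\in(0,1]^m$. A maximum exists because the expression tends to $-\infty$ when any $t_i\to0$. At the maximum, put
$$Z=\operatorname{diag}(\sqrt{t}),\qquad H=ZB(B^TZ^2B+\gamma\,\mathrm{Id})^{-1}B^TZ,\qquad K_\gamma=Z(\mathrm{Id}-H)Z .$$
Then $0\preceq H\preceq\mathrm{Id}$ and $\operatorname{tr}H\le m/4$.

The derivative of the objective with respect to $\ln t_i$ is $\frac12-H_{ii}$. So $H_{ii}\le\frac12$, with equality if $t_i<1$. It follows that $(K_\gamma)_{ii}=t_i(1-H_{ii})$ is at least $t_i/2$ and also at least $1-2H_{ii}$. The first bound gives $K_\gamma\preceq Z^2\preceq2\operatorname{diag}K_\gamma$. The second gives $\operatorname{tr}K_\gamma\ge m/2$.

Finally, $0\preceq K_\gamma\preceq\mathrm{Id}$, and with $G=B^TZ^2B$ we have $B^TK_\gamma B=\gamma G(G+\gamma\,\mathrm{Id})^{-1}\preceq\gamma\,\mathrm{Id}$. Take a limit point as $\gamma\to0$. ∎

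**One step.** The input is a point $x\in(0,\tau)^m$, a cap $\ell>0$, and a subspace $V$ of dimension at most $m/4$ that contains $\mathbf 1$ and $x$.

Write the matrix of Lemma 7 as $K=\sum_j\mu_j\psi_j\psi_j^T$, with orthonormal $\psi_j$ and $\mu_j>0$. All such choices are made measurably. Let $\ell_j$ be the largest number at most $\ell$ for which both points $x\pm\ell_j\psi_j$ lie in $[0,\tau]^m$. Choose $j$ with probability $\lambda\mu_j/\ell_j^2$, where $\lambda$ is the normalizing constant. Add $\xi=\pm\ell_j\psi_j$ to $x$, with a uniformly random sign.

**Lemma 8.** The step has $E\xi=0$, $\xi\perp V$, and $\|x+\xi\|^2=\|x\|^2+\|\xi\|^2$. Every $u\in\mathbb R^m$ satisfies
$$E\langle u,\xi\rangle^2\le2\sum_iu_i^2E\xi_i^2.\tag{3}$$
If $\operatorname{dist}(u,V)\le D$ and $\kappa=2D^2/m$, then
$$E\langle u,\xi\rangle^2\le\kappa E\|\xi\|^2,\tag{4}$$
$$E\exp\big(\theta\langle u,\xi\rangle-2\kappa\theta^2\|\xi\|^2\big)\le1\quad\text{whenever }|\theta|\ell D\le1.\tag{5}$$

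*Proof.* The sign is uniform and each $\psi_j$ is orthogonal to $V$, which gives the first three claims. Also $E\xi\xi^T=\lambda K$. This gives (3). It gives (4) as well, because $u^TKu\le D^2\le\kappa\operatorname{tr}K$.

For (5), let $c_j=\langle u,\psi_j\rangle$, so that $|c_j|\le D$. Since $m\ge4$, both $\theta^2\ell_j^2c_j^2$ and $2\kappa\theta^2\ell_j^2$ are at most $1$. On $[0,1]$ we have $\cosh p\le1+p^2$ and $e^{-p}\le1-p/2$. So the expectation given $j$ is at most $1+\theta^2\ell_j^2(c_j^2-\kappa)$. Averaging over $j$ gives
$$1+\lambda\theta^2(u^TKu-\kappa\operatorname{tr}K)\le1 .\qquad ∎$$

Any sequence of steps on a finite set of coordinates, with fixed $\tau$ and $\ell$, ends almost surely. Indeed, a step of length $\ell$ raises the bounded quantity $\|x\|^2$ by $\ell^2$. A shorter step, with probability at least $1/2$, moves a coordinate to $0$ or $\tau$, where it stays.

### 3. The mergeable sampler and its confidence bounds

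Let $m=4(r+2)$. The summary of a single item is that item, with $a(i)=w(i)$. To merge two summaries:

1. Take their union. Compute $\tau$ by the formula for $\tau_k$, using the adjusted weights.
2. While at least $m$ items have $0<a(i)<\tau$, choose a set $A$ of $m$ such items and apply one step to $a|_A$, with cap $\ell=\tau/\sqrt m$.
3. Discard the items with $a(i)=0$.

The subspace in step 2 is spanned by $\mathbf 1$, $a|_A$, and a subspace of dimension at most $r$ that is within distance $D=\omega(r)\sqrt m$ of every $f|_A$. The latter exists by the definition of $\omega$, applied to equal weights on $A$.

**Lemma 9.** Each merge computes the true threshold $\tau=\tau_k$ of the underlying weighted set. Its result preserves the total weight, has $a(i)=w(i)$ when $w(i)\ge\tau$, and has $a(i)\le\tau$ otherwise. It stores at most $k+m-1$ items.

*Proof.* The stated properties of $a$ hold for single items. For any set that has them,
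$$\sum_i\min(a(i),t)=\sum_i\min(w(i),t)\quad\text{for all }t\ge\tau_k.\tag{6}$$
The threshold of a union is at least the threshold of each part. Applying (6) to both parts shows that step 1 computes the true threshold. The properties hold for this larger threshold before step 2, and each step preserves them.

If $\tau=0$, the underlying set has fewer than $k$ items. Otherwise (6) gives $\sum_i\min(a(i),\tau)=k\tau$, so at most $k$ items have $a(i)\ge\tau$. Fewer than $m$ other items are stored. ∎

*Proof of Theorem 2.* Perform the merges in any order consistent with the tree, and view $a$ as a vector on all of $I$. It is a bounded martingale that starts at $w$, so it is unbiased. By Lemma 9, an item with $w(i)<\tau_k$ has $E[a(i)^2]\le\tau_kw(i)$, and the other items are exact. This proves (i). Martingale increments are orthogonal, so summing (3) over the steps proves (ii).

For every outcome, the total squared length of the steps is
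$$\sum\|\xi\|^2=\|a\|^2-\|w\|^2\le\sum_{w(i)<\tau_k}\big(\tau_ka(i)-w(i)^2\big)=\Sigma V_k.\tag{7}$$
This bound does not depend on the number of merges. Summing (4), with $\kappa=2\omega(r)^2$, proves (iii).

For (iv), write $\omega=\omega(r)$. By (iii) we may assume $\omega>0$. Every step has $\ell D\le\tau_k\omega\le\omega W/k$, so (5) applies throughout with $\theta=\pm tk/(8\omega W)$. The product of the exponentials in (5) is a nonnegative supermartingale. By (7),
$$E\,e^{\theta(a(f)-w(f))}\le e^{4\omega^2\theta^2W^2/k}=e^{kt^2/16}.$$
Markov's inequality bounds each tail by $e^{-kt^2/8}e^{kt^2/16}$. ∎

*Proof of Theorem 1(b).* Take $r=R(\varepsilon)$ and $k=6r$. By (iii), $\operatorname{var}[a(f)]\le\varepsilon^2W^2/3$. Apply Chebyshev's inequality. ∎

### 4. Widths of particular families

Corollary 3 follows from Theorem 1 and the estimates below. Constants in this section may depend on $d$.

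**Infinite VC dimension.** Give equal weights to a shattered set of $2r$ items. The indicator of a uniformly random subset has covariance $\mathrm{Id}/4$. Its expected squared distance from any subspace of dimension at most $r$ is at least $r/4$. Hence $\omega(r)^2\ge1/8$.

**Finite VC dimension.** We use Haussler's packing lemma [20], in the form given in [21, Lemma 5.14]. Suppose a family induces $O(m^d)$ subsets on every $m$ points. Then on any finite set, a subfamily whose members differ pairwise on more than a $\delta$ fraction of the points has size $O(\delta^{-d})$.

Splitting items into copies extends this to weighted sets. The span of a maximal such subfamily is within $\sqrt\delta$ of every query. Thus $\omega(r)=O(r^{-1/(2d)})$. The hypothesis holds for VC dimension $d$, and also for halfspaces in $\mathbb R^d$.

**Halfspaces, lower bound.** We follow Alexander's energy method [22]. Take grid points $p_1,\dots,p_n$ in the unit ball, with $2r+2\le n=O(r)$ and spacing $\delta=\Theta(r^{-1/d})$. Let $H$ be a halfspace with a uniform unit normal and a uniform offset in $[-1,1]$. It separates two points with probability proportional to their distance.

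If $\sum_i\chi_i=0$, then $\chi(H)^2=-\chi(H)\chi(H^c)$. So, for positive constants $c_1,c_2$,
$$E\chi(H)^2=-c_1\sum_{i,j}\chi_i\chi_j\|p_i-p_j\|=c_2\int_0^\infty\sum_{i,j}\chi_i\chi_je^{-t\|p_i-p_j\|^2}\,t^{-3/2}dt .$$
The Gaussian kernel is positive semidefinite. Once $t$ exceeds a suitable constant times $\delta^{-2}$, its off-diagonal row sums are at most $1/2$. Therefore $E\chi(H)^2=\Omega(\delta)\|\chi\|^2$.

Given $V$ of dimension at most $r$, sum this bound over an orthonormal basis of $(V+\mathbb R\mathbf 1)^\perp$ and divide by $n$. This gives $\omega(r)^2=\Omega(r^{-1/d})$.

**Boxes, upper bound.** On a finite set, a box is a signed sum of at most $2^d$ dominance queries $\{x:x\le q\}$. It suffices to treat these.

In each coordinate, assign to an item the interval over which the marginal distribution function jumps at its value. Spread the item's mass uniformly over the product of its intervals. The result is a probability measure on $[0,1]^d$ with uniform marginals, and dominance queries remain dominance queries. Averaging over each item's cell carries an approximating subspace back to $\mathbb R^I$ without increasing distances.

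Let $j=\lceil\log_2r\rceil$ and $\Lambda=(j+1)^{d-1}$. A *column* is a product of $d-1$ dyadic intervals, each of length at least $2^{-j}$, with $[0,1]$. Columns have $\Lambda$ shapes, and those of each shape partition the cube. Cut every column along the last coordinate into pieces of measure $\Lambda/r$, leaving a smaller remainder. There are at most $r$ pieces. Let $V$ be the span of their indicators.

Round the first $d-1$ coordinates of a query down to multiples of $2^{-j}$. This changes the query on measure at most $d/r$. The rounded query is a disjoint union of initial segments of at most $\Lambda$ columns. Each segment differs from a union of pieces on measure at most $\Lambda/r$. Hence $\omega(r)^2\le(\Lambda^2+d)/r$.

**Boxes, lower bound.** We use the tensor-product spectrum, as in [23]. On the grid $\{1,\dots,N\}^d$, the dominance matrix is the $d$th tensor power of the triangular all-ones matrix. The latter has singular values
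$$\Big(2\sin\frac{(2j-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi j},\qquad 1\le j\le N.$$
Every tuple with $j_1\cdots j_d\le N$ thus gives a singular value of at least $N^{d-1}/\pi^d$. There are $\Theta(N\log^{d-1}(2N))$ such tuples, so some $N=O(r/\log^{d-1}(2r))$ gives at least $2r$ of them.

By the Eckart–Young theorem, the squared distances of the rows from any $r$-dimensional subspace sum to $\Omega(rN^{2d-2})$. Divide by $N^d$ for the number of queries and by $N^d$ for the number of items. This gives $\omega(r)^2=\Omega(r/N^2)$. Together with the upper bound,
$$\omega(r)=\Theta\big(r^{-1/2}\log^{d-1}(2r)\big).$$
This completes the proof of Corollary 3. ∎

### 5. All-distances sketches and relative error

We prove Theorem 4 by shrinking the sample in rounds. If each round cost a relative variance of $\varepsilon^2$, we would lose a factor $\log n$. We show that a round on $M$ items costs only $O(\varepsilon^2s/M)$.

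Call $(J,v)$ *admissible* if $J\subseteq I$ and $w\le v\le nw$ on $J$. Write $vf$ for the vector $(v(i)f(i))_{i\in J}$. Let $m_0=1024s$ and $\delta=16C_0\varepsilon$, and choose $\varepsilon_0$ so that $\delta\le1/5$.

Let $(J,v)$ be admissible with $|J|=m_0$. Apply Lemma 6 to the vectors $vf/v(g)$, omitting pairs with $v(g)=0$, for which $vf=0$. Running the given summary on the weights $v(i)X_i$ satisfies the hypothesis with $\eta=2\varepsilon$. We obtain a subspace $V$ with
$$\dim V\le m_0/64,\qquad \operatorname{dist}(vf,V)\le\delta\,v(g)\ \text{ for all pairs}.\tag{8}$$

**Lemma 10.** Let $(J,v)$ be admissible and $0<\alpha\le1$. At most $8m_0/\alpha$ items $i$ satisfy $v(i)g(i)>\alpha v(g)$ for some $g$ in the family.

*Proof.* Suppose there are $N>8m_0/\alpha$ such items, with witnesses $g_i$. Choose a uniformly random set $B$ of $m_0$ of them. For $i\in B$, let $p_i$ be $vg_i$ restricted to $B$ and normalized to have sum $1$.

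Given $i\in B$, each other item belongs to $B$ with probability at most $m_0/N$. Hence
$$E[1-p_i(i)\mid i\in B]\le m_0/(N\alpha)<1/8 .$$
The coordinate vector $e_i$ satisfies $\|p_i-e_i\|^2\le2(1-p_i(i))$. So some $B$ has $\sum_{i\in B}\|p_i-e_i\|^2\le m_0/4$.

Apply (8) to $B$ and the pairs $(g_i,g_i)$. Each $p_i$ is within $1/5$ of $V$. By the triangle inequality,
$$\sum_{i\in B}\operatorname{dist}(e_i,V)^2\le(1/2+1/5)^2m_0 .$$
But the left side equals $m_0-\dim V\ge63m_0/64$, a contradiction. ∎

**Lemma 11.** If $(J,v)$ is admissible and $|J|=M\ge512m_0$, then some subspace $V$ of dimension at most $3M/32$ satisfies
$$\operatorname{dist}(vf,V)^2\le1028\,\delta^2\,\frac{m_0}M\,v(g)^2\quad\text{for all pairs}.$$

*Proof.* Set aside the items of Lemma 10 for $\alpha=512m_0/M$. There are at most $M/64$ of them. Partition the rest uniformly at random into blocks of size $m_0$, and set aside the remainder of fewer than $m_0$ items.

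Let $\Pi$ project onto the vectors that vanish on the items set aside and are orthogonal, in each block, to the subspace given by (8). The kernel of $\Pi$ has dimension at most $3M/64$. Two distinct items share a block with probability at most $2m_0/M$. Therefore
$$E\|\Pi(vf)\|^2\le\delta^2E\sum_{\text{blocks }B}\Big(\sum_{i\in B}v(i)g(i)\Big)^2\le\delta^2\Big(\alpha+\frac{2m_0}M\Big)v(g)^2 .$$

The matrix $\bar\Pi=E\Pi$ satisfies $0\preceq\bar\Pi\preceq\mathrm{Id}$ and $\operatorname{tr}(\mathrm{Id}-\bar\Pi)\le3M/64$. So at most $3M/32$ of its eigenvalues are below $1/2$. Let $V$ be the span of their eigenvectors. Then $\operatorname{dist}(u,V)^2\le2u^T\bar\Pi u$ for every $u$, which proves the claim. ∎

*Proof of Theorem 4.* Take $C$ large enough that $k\ge512m_0$. Start from $a=w$. We maintain
$$a\ge0,\qquad \sum_ia(i)=W,\qquad \sum_ia(i)/w(i)=n .$$
In particular, $a\le nw$ at all times.

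*One round.* Let $J$ be the support of $a$, with $M=|J|>k$. On $J$, put $v=\max(a,w)$ and $x=a/v\in(0,1]^J$. Then $(J,v)$ is admissible. Let $V$ be the subspace from Lemma 11.

While the set $A=\{i:0<x_i<4\}$ has at least $M/2$ elements, apply a step to $x|_A$ with $\tau=4$ and $\ell=1$. Use the subspace spanned by the restrictions to $A$ of $V$, $\mathbf 1$, $x$, $v$ and $v/w$. Its dimension is at most $3M/32+4\le|A|/4$. At the end, set $a=vx$.

The round is unbiased and preserves the invariants. Since $\sum_ix_i\le M$, at most $M/4$ coordinates equal $4$. The new support therefore has at most $3M/4$ items. The squared step lengths sum to at most the final value of $\|x\|^2$, which is at most $4M$.

Restriction to $A$ does not increase distances. So (4) bounds the variance added to $a(f)$ by $16\operatorname{dist}(vf,V)^2$. By Lemma 11, this is at most
$$C_1\varepsilon^2\frac sM\big(a(g)+w(g)\big)^2,\tag{9}$$
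where $C_1$ is absolute and $a(g)$ is taken at the start of the round.

*All rounds.* Run stages $j=j_0,\dots,1,0$, where $n\le k(4/3)^{j_0+1}$. In stage $j$, perform one round if the support has more than $k(4/3)^j$ items. After stage $j$ it has at most that many, so at most $k$ items remain at the end.

By (9), stage $j$ adds conditional variance at most $\gamma_j(a(g)+w(g))^2$, where $\gamma_j=C_1\varepsilon^2(s/k)(3/4)^j$. For large $C$ we have $\sum_j\gamma_j\le4C_1\varepsilon^2s/k\le1$. Applying the variance bound to the pair $(g,g)$ shows that, at every stage,
$$E\big(a(g)+w(g)\big)^2\le4w(g)^2\prod_j(1+\gamma_j)\le4e\,w(g)^2 .$$
Summing over the stages gives $\operatorname{var}[a(f)]\le16eC_1\varepsilon^2(s/k)\,w(g)^2$. ∎

### 6. Unrestricted predicates

Cohen and Kaplan motivate sampling by its retention of individual records, on which arbitrary predicates can be tested. The next proof extracts such records, with adjusted weights, from any unbiased summary.

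*Proof of Theorem 5.* Normalize $W=1$. Since $\Sigma V_k\le1$, we need only consider those $b$ with $\bar V_b\le1$.

Let $x_1,\dots,x_n$ be the attributes, and let $w_x$ be the total weight of the items with attribute $x$. Let $M$ consist of the stored bits and the shared randomness, and let $\hat w(h)$ be the answer to a predicate $h$. For a uniformly random $h$, the signs $\sigma_x=2h(x)-1$ are orthonormal. Define
$$a_x=2E_h[\hat w(h)\sigma_x],$$
which is a function of $M$.

Since $2E_h[w(h)\sigma_x]=w_x$, unbiasedness gives $E[a_x\mid x_1,\dots,x_n]=w_x$. Bessel's inequality gives
$$\sum_x(a_x-w_x)^2\le4E_h\big(\hat w(h)-w(h)\big)^2.\tag{10}$$
In particular, $E\sum_xa_x^2\le5$.

Fix $0<\gamma<\min_iw(i)$. Let $T=\{x:|a_x|>\gamma\}$ and $q_i=\Pr[x_i\in T]$. A uniform attribute independent of $M$ lies in $T$ with probability at most $5\gamma^{-2}2^{-b}$. By the data processing inequality, the mutual information between $M$ and $x_i$ is at least
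$$q_i\big(b-\log_2(5/\gamma^2)\big)-1 .$$
The $x_i$ are independent of each other and of the shared randomness, so these mutual informations sum to at most $kb+o(b)$. Hence $\sum_iq_i\le k+o(1)$.

Now condition on the attributes being distinct. This changes each $q_i$ by $o(1)$ and increases the average variance by a factor of at most $1+o(1)$. Since $E[a_{x_i}]=w(i)$, the Cauchy–Schwarz inequality gives $E[a_{x_i}^2]\ge(w(i)-\gamma)^2/q_i$. By (10),
$$(4+o(1))\bar V_b\ge\sum_i\Big(\frac{(w(i)-\gamma)^2}{q_i}-w(i)^2\Big).$$
The minimum of $\sum_iw(i)^2(1/q_i-1)$ over $q\in(0,1]^n$ with $\sum_iq_i\le k$ is $\Sigma V_k$ [2]. Let $b\to\infty$ and then $\gamma\to0$ to obtain the lower bound.

The weights are fixed, so VarOpt needs only $kb+O(k\log n)$ bits. When the attributes are distinct, its average variance over uniformly random subsets is $\Sigma V_k/4$ [4,5]. ∎

### 7. Conclusion

For additive error and per-query guarantees, the single quantity $R(\varepsilon)$ determines the optimal summary size for every family of subpopulation queries. Requiring a sample, unbiased estimates, an exact total, or mergeability changes that size by at most a constant factor.

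The results have four limits.

- The constant from Lemma 6 is large, and we have not optimized it.
- Except in Theorem 5, a record or a real number counts as one unit. The upper bounds need not be optimal in bits.
- We bound what is stored. The time and working space of a merge depend on finding approximating subspaces for $F$.
- The samples merge over disjoint datasets. Unlike bottom-$k$ sketches, they are not coordinated across overlapping ones.

## REFERENCES CITED

[1] E. Cohen, H. Kaplan. Systems, devices, and/or methods for determining dataset estimators. US Patent 8,140,539, 2012. See also arXiv:0802.3448.

[2] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. J. ACM, 2007.

[3] M. Szegedy. The DLT priority sampling is essentially optimal. STOC 2006.

[4] M. Szegedy, M. Thorup. On the variance of subset sum estimation. ESA 2007.

[5] E. Cohen, N. Duffield, H. Kaplan, C. Lund, M. Thorup. Stream sampling for variance-optimal estimation of subset sums. SODA 2009.

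[6] J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. Biometrika, 2004.

[7] E. Cohen, G. Cormode, N. Duffield. Structure-aware sampling: flexible and accurate summarization. arXiv:1102.5146.

[8] Z. Karnin, K. Lang, E. Liberty. Optimal quantile approximation in streams. FOCS 2016.

[9] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, K. Yi. Mergeable summaries. ACM TODS, 2013.

[10] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT 2019.

[11] Z. Wei, K. Yi. The space complexity of 2-dimensional approximate range counting and combinatorial discrepancy. arXiv:1207.4382.

[12] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. PODS 2016.

[13] S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. J. Complexity, 1992.

[14] F. de Hoog, R. Mattheij. Subset selection for matrices. Linear Algebra Appl., 2007.

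[15] N. Bansal. On a generalization of iterated and randomized rounding. STOC 2019.

[16] M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA 2010.

[17] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA 2020.

[18] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

[19] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

[20] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

[21] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[22] R. Alexander. Geometric methods in the study of irregularities of distribution. Combinatorica, 1990.

[23] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. IMRN, 2020.
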